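\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A Short Convergence Proof for Adaptive Optimal Feedback Policies\\ with Nonvanishing Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Lopez and Slotine that optimal feedback policies, combined with their online learning law, drive an uncertain nonlinear system to the state of zero cost. Their Lyapunov identity shows that the closed-loop cost is finite. The optimal cost-to-go of the \emph{true} system is at most the cost that remains to be paid, so it tends to zero, and the state converges. No boundedness argument, Barbalat lemma or invariance principle is needed. We assume continuously differentiable value functions, a continuous stage cost, and continuous optimal policies that steer their own models to the target. If the policies are optimal only among feedback laws, a few more lines give the result under the boundedness properties used in the original proof. Like that proof, ours concerns solutions that exist for all time and whose learning rate stays bounded away from zero. A scalar example shows that neither condition can be dropped.
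\end{abstract}

\section{Introduction}

An optimal feedback policy is tied to the model for which it was computed. When the model has unknown parameters, a natural remedy is to compute one policy per parameter value and run the one indexed by the current estimate. For nonlinear systems this can fail, because the motion of the estimate perturbs the value function that is meant to certify stability. \citet{ls22} cancel the perturbation by adjusting the learning rate online, a device introduced in \citep{ls21}. Their main theorem (Theorem~4 in the arXiv version) states that the closed loop then converges to the state of zero cost.

Their proof has two parts. A Lyapunov computation first shows that a weighted stage cost is integrable. The second part turns integrability into convergence by bounding all signals, establishing uniform continuity and applying Barbalat's lemma. The related results in \citep{ls21,ls23} are proved the same way. One could instead invoke an invariance principle \citep{kkk95,bm95} or a sharper form of Barbalat's lemma \citep{fw14,kc20}, but these still call for a bounded trajectory or some uniform regularity of the integrand. Dynamic programming suggests another route. Along an \emph{optimal} trajectory, the value function is the tail of a convergent integral and so decreases to zero. This classical fact underlies its use as a Lyapunov function \citep{kb60}; see also \citep[Section~II]{b15} and \citep{r22}.

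\paragraph{Contributions.}
We apply the tail argument to the adaptive trajectory, which is not optimal, using the value function of the true system, which the controller does not know. This replaces the whole second part of the original proof, and it covers composite learning as well. The Lyapunov function and its derivative are due to Lopez and Slotine; we rederive the identity in two lines. The tail inequality is just the definition of optimality, and the contribution is to observe that it finishes the proof.

\paragraph{Scope.}
We treat the same systems and learning laws as \citet{ls22}. Their proof uses two conditions that their statement omits: the solution exists for all $t\ge0$, and the learning rate is \emph{uniformly} positive. (The second is explicit in \citealp[Theorem~1]{ls21}.) We keep both. Section~\ref{sec:example} shows that the statement is false if either is removed.

\paragraph{Notation.}
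The true parameter is $\theta$, its estimate is $\hat\theta$, and $\tilde\theta\triangleq\hat\theta-\theta$. A generic parameter is $\vartheta$. The target state is $x_d$, and $|\cdot|$ is the Euclidean norm.

\section{Optimal Control Review}

Consider the family of models
\begin{equation}\label{eq:plant}
\dot x=F_\vartheta(x,u)\triangleq f(x,u)-\Delta(x)^\top\vartheta,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,
\end{equation}
where $f$ and $\Delta$ are known and $\vartheta$ ranges over a closed convex set $\Theta\subseteq\mathbb R^p$. The true system is the model with $\vartheta=\theta$. All models share a set $\Pi$ of allowed policies and a stage cost $\ell\ge0$, with $\ell(x,\pi(x))=0\iff x=x_d$ for $\pi\in\Pi$. Let $U(x)\triangleq\{\pi(x):\pi\in\Pi\}$. A solution $(x,u)$ of \eqref{eq:plant} on $[0,\infty)$ is an \emph{admissible trajectory} if $u(t)\in U(x(t))$ for all $t$.

The optimal value function of model $\vartheta$ is
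\begin{equation}\label{eq:ocp}
V^*_\vartheta(\xi)=\min\Big\{\int_0^\infty\ell(x,u)\,dt\;:\;(x,u)\text{ admissible for model }\vartheta,\ x(0)=\xi\Big\}.
\end{equation}
As in \citep{ls22}, for each $\vartheta\in\Theta$ this value is finite, is attained by a policy $\pi^*_\vartheta\in\Pi$, and solves the Hamilton-Jacobi-Bellman (HJB) equation with $V^*_\vartheta(x_d)=0$. That is,
\begin{equation}\label{eq:hjb}
\ell(x,u)+\nabla_xV^*_\vartheta(x)^\top F_\vartheta(x,u)\ge0\quad\text{for all }u\in U(x),\quad\text{with equality at }u=\pi^*_\vartheta(x).
\end{equation}
Equation \eqref{eq:ocp} is the usual meaning of optimality. Lopez and Slotine write the minimum over feedback policies, and Section~\ref{sec:feedback} covers the case where competitors are restricted in that way.

\begin{assumption}\label{as:smooth}
The function $V^*_\vartheta(x)$ is continuously differentiable in $(x,\vartheta)$. The stage cost $\ell$ is continuous, and $\pi^*_\vartheta(x)$ is continuous in $(x,\vartheta)$.
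\end{assumption}

\begin{assumption}\label{as:stable}
Under its own optimal policy $\pi^*_\theta$, the true system converges to $x_d$ from every initial state.
\end{assumption}

Both belong to the setting of \citet{ls22}, who further require $\ell$ and $\pi^*_\vartheta$ to be continuously differentiable. For Assumption~\ref{as:stable}, see their footnote~2 and the text following their Proposition~2.

\section{Theory}

\subsection{Preliminaries}

The following observation takes the place of Barbalat's lemma.

\begin{proposition}\label{prop:tail}
Under Assumptions~\ref{as:smooth} and~\ref{as:stable}, every admissible trajectory of the true system with finite cost converges to $x_d$.
\end{proposition}

\begin{proof}
The part of the trajectory after time $t$ competes in the minimum that defines $V^*_\theta(x(t))$, so
\begin{equation}\label{eq:tail}
V^*_\theta(x(t))\le\int_t^\infty\ell(x,u)\,d\tau\longrightarrow0\qquad\text{as }t\to\infty.
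\end{equation}
Fix $r>0$ and let $m_r$ be the minimum of $V^*_\theta$ on the sphere $|\xi-x_d|=r$. It is positive, since an optimal trajectory that starts away from $x_d$ pays a positive stage cost for some time. If $|\xi-x_d|\ge r$, the optimal trajectory from $\xi$ meets this sphere on its way to $x_d$, so $V^*_\theta(\xi)\ge m_r$. By \eqref{eq:tail}, $|x(t)-x_d|<r$ for all large $t$.
\end{proof}

Parameter error is measured by a Bregman divergence, as in \citep{lkp18,bs21,ls22}.

\begin{definition}[Bregman Divergence]\label{def:bregman}
Let $\psi$ be strictly convex and continuously differentiable on a closed convex set containing $\theta$. Set
\[
\mathrm d_\psi(\theta\,\|\,\hat\theta)\triangleq\psi(\theta)-\psi(\hat\theta)-(\theta-\hat\theta)^\top\nabla\psi(\hat\theta).
\]
\end{definition}

Convexity gives $\mathrm d_\psi\ge0$. Wherever the Hessian exists, the chain rule gives $\frac{d}{dt}\mathrm d_\psi(\theta\,\|\,\hat\theta)=\tilde\theta^\top\nabla^2\psi(\hat\theta)\,\dot{\hat\theta}$.

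\subsection{Direct Learning}

The closed loop of \citet{ls22} consists of the true system, the input $u=\pi^*_{\hat\theta}(x)$, and the learning law
\begin{subequations}\label{eq:law}
\begin{align}
\dot{\hat\theta}&=-\gamma\,\upsilon(\rho)\,[\nabla^2\psi(\hat\theta)]^{-1}\Delta(x)\nabla_xV^*_{\hat\theta}(x),\label{eq:theta}\\
\dot\rho&=-\frac{\upsilon(\rho)}{\nabla\upsilon(\rho)}\;\frac{\nabla_{\hat\theta}V^*_{\hat\theta}(x)^\top\dot{\hat\theta}}{V^*_{\hat\theta}(x)+\eta}.\label{eq:rho}
\end{align}
\end{subequations}
A \emph{solution} is a differentiable curve $(x,\hat\theta,\rho)$ along which these equations are defined and hold. In particular, $\hat\theta\in\Theta$, the Hessian $\nabla^2\psi(\hat\theta)$ is invertible, and $\nabla\upsilon(\rho)\ne0$. Their Lyapunov function is
\[
V_c\triangleq\upsilon(\rho)\big(V^*_{\hat\theta}(x)+\eta\big)+\tfrac1\gamma\,\mathrm d_\psi(\theta\,\|\,\hat\theta).
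\]

\begin{theorem}[Lopez and Slotine]\label{thm:direct}
Let Assumptions~\ref{as:smooth} and~\ref{as:stable} hold. Take any $\gamma,\eta>0$, any strictly increasing, strictly positive $\upsilon$, and any $\psi$ as in Definition~\ref{def:bregman}. Consider a closed-loop solution on $[0,\infty)$ with $c\triangleq\inf_t\upsilon(\rho(t))>0$, which is automatic if $\upsilon$ is uniformly positive. Then
\[
\int_0^\infty\ell(x,u)\,dt\le\frac{V_c(0)}{c}\qquad\text{and}\qquad x(t)\to x_d .
\]
\end{theorem}

\begin{proof}
Write $w=\upsilon(\rho)$ and $V=V^*_{\hat\theta}(x)$. Equation \eqref{eq:rho} says that $\dot w\,(V+\eta)+w\,\nabla_{\hat\theta}V^\top\dot{\hat\theta}=0$. Also $\dot x=F_{\hat\theta}(x,u)+\Delta^\top\tilde\theta$. The equality in \eqref{eq:hjb} and the law \eqref{eq:theta} therefore give, respectively,
\begin{align}
\tfrac{d}{dt}\big[w(V+\eta)\big]&=w\,\nabla_xV^\top\dot x=-w\ell+w\,\tilde\theta^\top\Delta\nabla_xV,\label{eq:one}\\
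\tfrac1\gamma\tfrac{d}{dt}\mathrm d_\psi(\theta\,\|\,\hat\theta)&=-w\,\tilde\theta^\top\Delta\nabla_xV.\label{eq:two}
\end{align}
Adding them yields $\dot V_c=-w\ell\le-c\ell$. Since $V_c\ge0$, the total cost is at most $V_c(0)/c$. The trajectory is admissible because every $\pi^*_{\hat\theta}$ lies in $\Pi$, so Proposition~\ref{prop:tail} gives $x\to x_d$.
\end{proof}

The original argument continues from $\dot V_c=-w\ell$ by bounding $\tilde\theta$, $w$, $V$ and $x$. It then differentiates $w\ell$, bounds the derivative, applies Barbalat's lemma, and passes from $\ell\to0$ to $x\to x_d$. None of these steps occurs above. Convergence is read off from the fixed function $V^*_\theta$, so the behavior of $\hat\theta$ and $\rho$ is irrelevant once the cost is finite. For the same reason, no growth condition on $V^*_\vartheta$ or $\mathrm d_\psi$ is needed.

\subsection{Composite Learning}

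Following the composite adaptation of \citet{sl89}, the second theorem of \citet{ls22} also feeds back the prediction error $\varepsilon\triangleq\dot x-F_{\hat\theta}(x,u)=\Delta(x)^\top\tilde\theta$.

\begin{theorem}[Lopez and Slotine]\label{thm:composite}
Theorem~\ref{thm:direct} holds, under the same hypotheses, when $-\alpha[\nabla^2\psi(\hat\theta)]^{-1}\Delta(x)\varepsilon$ with $\alpha>0$ is added to the right side of \eqref{eq:theta}.
\end{theorem}

\begin{proof}
Equation \eqref{eq:one} is unchanged, and the right side of \eqref{eq:two} gains the term $-\frac\alpha\gamma|\varepsilon|^2\le0$. Thus $\dot V_c\le-c\ell$ still holds, and the proof ends as before.
\end{proof}

\subsection{Restricting to Feedback Policies}\label{sec:feedback}

Suppose the minimum in \eqref{eq:ocp} is taken only over feedback policies, or only over stabilizing ones. The adaptive trajectory then need not be a competitor. The standard verification argument recovers \eqref{eq:tail} from the HJB equation. It uses two properties that the original proof also relies on: a bound on $\mathrm d_\psi$ bounds the estimate, and a bound on the value function then bounds the state.

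\begin{proposition}\label{prop:feedback}
With the minimum in \eqref{eq:ocp} so restricted, Theorems~\ref{thm:direct} and~\ref{thm:composite} hold provided that $(x,\vartheta)\mapsto V^*_\vartheta(x)+\mathrm d_\psi(\theta\,\|\,\vartheta)$ has bounded sublevel sets.
\end{proposition}

\begin{proof}
Only the inequality in \eqref{eq:tail} needs a new justification. Since $V_c\le V_c(0)$ and $w\ge c$, the pair $(x,\hat\theta)$ stays in a compact subset of $\mathbb R^n\times\Theta$. The cost is finite, so there are times $T_k\to\infty$ along which $\ell\to0$ and $(x,\hat\theta)$ converges. By continuity the limit has zero stage cost, so $x(T_k)\to x_d$. The inequality in \eqref{eq:hjb} with $\vartheta=\theta$ reads $\frac{d}{dt}V^*_\theta(x)\ge-\ell$. Hence, for $T_k\ge t$,
\[
V^*_\theta(x(t))\le V^*_\theta(x(T_k))+\int_t^{T_k}\ell(x,u)\,d\tau .
\]
Letting $k\to\infty$ gives \eqref{eq:tail}.
\end{proof}

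\section{Example: A Vanishing Learning Rate}\label{sec:example}

\paragraph{Overview.}
This section plays no part in the proofs above. It shows that the two conditions placed on the solution in Theorem~\ref{thm:direct} cannot be dropped. Let $s(x)\triangleq(1+x^2)^{-1/4}$ and consider the scalar problem
\[
\dot x=(s(x)-\vartheta)\,x+u,\qquad\ell(x,u)=\tfrac12\big(s(x)^4x^2+u^2\big),\qquad\Theta=[-2,2],\qquad x_d=0,
\]
where $\Pi$ is the set of smooth policies that vanish at $0$. The HJB equation is solved by the smooth functions
\[
V^*_\vartheta(x)=\int_0^xy\,k_\vartheta(y)\,dy,\qquad\pi^*_\vartheta(x)=-x\,k_\vartheta(x),\qquad k_\vartheta\triangleq s-\vartheta+\sqrt{(s-\vartheta)^2+s^4}.
\]
Under $\pi^*_\vartheta$, model $\vartheta$ becomes $\dot x=-x\sqrt{(s-\vartheta)^2+s^4}$, which converges to $0$ at cost $V^*_\vartheta(x(0))$. Any trajectory of finite cost has $x(T_k)\to0$ for some $T_k\to\infty$, because $2\ell\ge x^2/(1+x^2)$. Integrating \eqref{eq:hjb} up to $T_k$ shows that its cost is at least $V^*_\vartheta(x(0))$. So \eqref{eq:ocp} and both assumptions hold. Moreover,
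\begin{equation}\label{eq:k}
k_\vartheta=\frac{s^4}{\sqrt{(s-\vartheta)^2+s^4}+\vartheta-s}\ge\frac{s^4}{6},\qquad\text{so}\qquad V^*_\vartheta(x)\ge\tfrac1{12}\log(1+x^2).
\end{equation}
Thus the sublevel set condition of Proposition~\ref{prop:feedback} holds too.

\paragraph{Parameters.}
Take $\theta=-1$, $\psi(\vartheta)=\vartheta^2/2$, $\eta=1$ and $\upsilon(\rho)=e^\rho$. Start from $x(0)=1600$, $\hat\theta(0)=1/20$ and $\rho(0)=0$, so that $\hat\theta(0)>2s(x(0))$. Choose $\gamma>0$ with $\gamma\,(V^*_{1/20}(1600)+1)\le1/3$. Then $\gamma V_c(0)\le\frac13+\frac12\big(\frac{21}{20}\big)^2<1$. The identity $\dot V_c=-w\ell$ does not require a lower bound on $w$, so $\gamma wV<1$ for as long as the solution exists.

\paragraph{Methods.}
We show that the solution stays in the region $R\triangleq\{x\ge2,\ 2s(x)\le\hat\theta\le1/20\}$. In $R$ we have $\hat\theta-s\ge\hat\theta/2$, so the identity in \eqref{eq:k} gives $k_{\hat\theta}\le s^4/\hat\theta$. Hence $k_{\hat\theta}\le s$ and $x^2k_{\hat\theta}\le1/\hat\theta$.

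Next substitute $\sigma=s(y)$, $y\,dy=-2\sigma^{-5}d\sigma$, in the integral for $V$. Keep only the range $[\hat\theta,2\hat\theta]\subset[s(x),1]$, on which $k_{\hat\theta}\ge2(\sigma-\hat\theta)$. This gives
\[
V\ge\int_{\hat\theta}^{2\hat\theta}4(\sigma-\hat\theta)\,\sigma^{-5}\,d\sigma=\frac{11}{48\,\hat\theta^3}\ge\frac1{5\hat\theta^3},
\]
so $\gamma w\le5\hat\theta^3$. The closed loop is $\dot x=(1+s-k_{\hat\theta})x$ and $\dot{\hat\theta}=-\gamma wx^2k_{\hat\theta}$. In $R$ it therefore satisfies
\[
x\le\dot x\le2x,\qquad0>\frac{\dot{\hat\theta}}{\hat\theta}\ge-5\hat\theta\ge-\frac14,\qquad\frac{\dot s}{s}=-\frac{x\dot x}{2(1+x^2)}<-\frac14 .
\]
Thus $x$ and $\hat\theta/s$ increase while $\hat\theta$ decreases, and the solution cannot leave $R$.

\paragraph{Results.}
On bounded time intervals $x$, $\hat\theta$ and $\dot{\hat\theta}$ are bounded, and hence so is $\dot\rho=-\nabla_{\hat\theta}V\,\dot{\hat\theta}/(V+1)$. The solution therefore exists for all $t\ge0$, yet $x(t)\ge1600\,e^t$. Strict positivity of $\upsilon$ is thus not enough for convergence. Here $w<1/(\gamma V)\to0$ by \eqref{eq:k}.

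Now use the uniformly positive function $\upsilon(\rho)=0.9e^\rho+0.1$ from the experiments of \citet{ls22}. Written in the variables $(x,\hat\theta,w)$, the closed loop does not involve $\upsilon$, and $w(0)=1$ as before. By uniqueness, $w$ follows the same curve and reaches $0.1$ at a finite time, as $\rho\to-\infty$. Uniform positivity of $\upsilon$ therefore does not ensure that the solution exists for all time.

\section{Discussion}

The proof separates two tasks. The learning law makes the closed-loop cost finite, and optimality for the true model turns finite cost into convergence. Proposition~\ref{prop:tail} makes no reference to the learning law, so it applies to any other scheme that produces an admissible trajectory of finite cost.

The argument does rely on optimality, through \eqref{eq:ocp} or the inequality in \eqref{eq:hjb}. It does not directly cover suboptimal policies or the general control Lyapunov functions of \citet{ls21,ls23}. It also leaves open a design question raised by Section~\ref{sec:example}: which problems keep the learning rate away from zero? The Appendix gives one sufficient condition.

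\section*{Appendix}

\paragraph{A Lower Bound on the Learning Rate.}
The following growth condition is similar in spirit to those of \citet{pp92}.

\begin{proposition}
Under Assumption~\ref{as:smooth}, suppose there is a constant $C\ge0$ such that, along a solution of the direct law \eqref{eq:law},
\[
\nabla_{\hat\theta}V^\top[\nabla^2\psi(\hat\theta)]^{-1}\Delta\nabla_xV\ge-C\,(V+\eta)\,\ell .
\]
Then $\upsilon(\rho(t))\ge\upsilon(\rho(0))\,e^{-\gamma CV_c(0)}$ for as long as the solution exists.
\end{proposition}

\begin{proof}
Substituting \eqref{eq:theta} into \eqref{eq:rho} gives $\frac{d}{dt}\log w\ge-\gamma Cw\ell=\gamma C\dot V_c$. Integrate and use $V_c\ge0$.
\end{proof}

For example, take a linear-quadratic problem with $x_d=0$, $\Delta$ linear, $\ell\ge q|x|^2$ for some $q>0$, and $V^*_\vartheta(x)=x^\top P_\vartheta x$ with $P_\vartheta$ positive definite and continuously differentiable in $\vartheta$. If $\Theta$ is compact and $[\nabla^2\psi]^{-1}$ is bounded, the left side of the condition is $O(|x|^4)$, while $(V+\eta)\ell$ is at least a positive multiple of $|x|^4$. The hypothesis $c>0$ of Theorem~\ref{thm:direct} then holds for every solution on $[0,\infty)$, even when $\upsilon$ is only strictly positive.

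\end{document}
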